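# Instability of Least Squares EM for Demixing Two Symmetric Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Zhang and Chen showed that Least Squares EM converges globally for a balanced mixture of two rotation invariant log-concave densities. We show that if rotation invariance is weakened to central symmetry, even local convergence breaks down. In a fixed dimension and at any large signal-to-noise ratio, the basin of attraction of the true parameter can be arbitrarily thin. Moreover, for every large sample size there is a density on which the algorithm, started at the true parameter, collapses with high probability to a clustering barely better than chance.

We also determine the signal-to-noise ratio beyond which the true parameter is always locally attracting. In dimension $d$ it lies between $(\frac{1}{2\sqrt2}-o(1))\log d$ and $(\frac{1}{\sqrt2}+o(1))\log d$. At the lower value, convergence to the true parameter can fail from almost every initial point.

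## 1 Introduction

Guarantees for the Expectation Maximization (EM) algorithm [6] on mixture models are of two kinds. Local guarantees assume an initial point near the true parameter, and usually hold once the components are well separated [1]. Global guarantees allow a random initial point. They are more delicate, and the best known cases involve two Gaussians [5, 12].

Qian, Zhang and Chen [10] took the global theory well beyond Gaussians. Their algorithm, *Least Squares EM* (LS-EM), keeps the exact E-step and replaces the M-step by a weighted average. They showed that it converges from a random initial point when the noise is log-concave and rotation invariant. They named two directions for improvement that concern us here: relaxing rotation invariance, and finite sample guarantees in higher dimensions.

One might expect that rotation invariance only serves to exclude spurious fixed points, so that a warm start and a large signal-to-noise ratio (SNR) could replace it. We show that they cannot. For centrally symmetric log-concave noise with identity covariance, we prove the following.

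- No SNR guarantees a basin of attraction of any given radius, even in a fixed dimension (Theorem 4.1).
- No sample size depending only on the dimension and the SNR suffices, even from the true parameter (Theorem 5.1).
- For each individual density, an SNR of $C\log d$ does make the true parameter locally attracting (Theorem 4.2). This order is optimal, since at SNR $c\log d$ the basin can have measure zero (Theorem 4.3).

**Technical Contributions.** Our examples contain a feedback loop. The density falls steeply outside a cube, so a small error in the estimate mislabels a small fraction of the data. A tilted slab restricts which points can be mislabeled, and their average produces a larger error in the next estimate. The loop is governed by one scalar, which at least doubles until the labels are nearly random. For the upper bound, we control the Jacobian by the overlap of the two components, in a norm adapted to that overlap.

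**Organization.** Section 2 gives the model and related work, and Section 3 recalls the algorithm. Sections 4 and 5 state the population and finite sample results. Section 6 lists open questions. Complete proofs are in the Appendix.

**Notations.** We write $r_+=\max(r,0)$ and $w(r)=(|r|-1)_+$. The spectral radius of a matrix $J$ is $\operatorname{spr}(J)$. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

## 2 Problem Setup

### 2.1 Data Generating Model

We work with the class

$$\mathcal S_d=\Big\{f=e^{-g}:\ g:\mathbb R^d\to\mathbb R\text{ convex and even},\ \int f=1,\ \int xx^\top f(x)\,dx=I_d\Big\}.$$

It contains the rotation invariant class of [10]. The data are drawn from $\frac12f(\cdot-\beta^*)+\frac12f(\cdot+\beta^*)$, where $f$ is known. The SNR is $\eta=\|\beta^*\|_2$.

The estimation problem itself is easy. The second moment matrix of the data is $I_d+\beta^*\beta^{*\top}$, and fourth moments are bounded on $\mathcal S_d$. The leading empirical eigenpair therefore estimates $\pm\beta^*$ from $n$ samples with error $O_{d,\eta}(n^{-1/2})$, uniformly in $f$.

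### 2.2 Failure of EM and Related Work

Convergence for two Gaussians is studied in [1, 5, 11, 12], and for two univariate Laplace densities in [2]. The closest work is [10], whose finite sample bounds concern $d=1$.

Most negative results concern the initial phase of the algorithm. Jin et al. [7] found bad local maxima for three or more well separated Gaussians. Zhang et al. [13] showed that randomly initialized, over-parameterized gradient EM can stall at separation $d^{1/2-\epsilon}$. For two truncated Gaussians, Nagarajan and Panageas [9] found extra fixed points when the truncation is not rotation invariant, but proved that the true parameter remains attracting. Our examples have two components and a correctly specified model, and the failure begins at the true parameter.

## 3 The Least Squares EM Algorithm

Given an estimate $\beta$, the E-step assigns a point $x$ the label probabilities $(1\pm T_\beta(x))/2$, where

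$$T_\beta(x)=\tanh\big(\tfrac12 g(x+\beta)-\tfrac12 g(x-\beta)\big).$$

The least-squares M-step averages $xT_\beta(x)$ over the data [10]. This function is even, so we may take all points to come from the component at $\beta^*$. With $\xi,\xi^1,\dots,\xi^n$ drawn independently from $f$, the population and finite sample updates are

$$M(\beta)=\mathbb E\,(\beta^*+\xi)T_\beta(\beta^*+\xi),\qquad M_n(\beta)=\frac1n\sum_{i=1}^n(\beta^*+\xi^i)T_\beta(\beta^*+\xi^i).$$

We measure the quality of the labels by $m(\beta)=\mathbb E\,T_\beta(\beta^*+\xi)$. The true label receives average probability $(1+m)/2$, so $m=0$ is chance level. Both $M$ and $m$ are odd.

LS-EM commutes with invertible linear changes of coordinates. We may therefore build examples with any noise covariance $\Sigma$ and measure lengths, including $\eta$, in the norm $\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. Whitening then gives an example in $\mathcal S_d$. Since $|T_\beta|\le1$, the Cauchy–Schwarz inequality gives

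$$\|M(\beta)\|_\Sigma\le|m(\beta)|\,\eta+1.\tag{1}$$

## 4 Population Analysis

### 4.1 Fixed Dimension

Our first result shows that the basin of $\pm\beta^*$ can be confined, within any bounded region, to a thin neighborhood of a line and a hyperplane.

**Theorem 4.1 (Collapse from a Warm Start).** *Let $\gamma\in(0,1)$, $d\ge d_0(\gamma)$ and $\eta\ge\eta_0(\gamma,d)$. For every $\delta\in(0,1)$ there are $f\in\mathcal S_d$, a parameter $\beta^*$ of norm $\eta$, and a hyperplane $\mathcal P\ni0$ at distance at least $\gamma/8$ from $\beta^*$, with the following property. If $\|\beta^0\|_2\le1/\delta$ and $\beta^0$ is at distance at least $\delta$ from $\mathcal P\cup\mathbb R\beta^*$, then the iterates $\beta^{t+1}=M(\beta^t)$ satisfy*

$$|m(\beta^t)|\le\gamma\quad\text{and}\quad\|\beta^t\|_2\le\gamma\|\beta^*\|_2\qquad\text{for all }t\ge C_{\gamma,d,\eta}\log(2/\delta).$$

For small $\delta$, the theorem covers initial points at distance $\delta$ from $\beta^*$. It also covers a random initial point with any fixed density, with probability tending to one as $\delta\to0$.

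**The construction.** Let $k=d-1$ and write $x=(z,y)\in\mathbb R\times\mathbb R^k$. For parameters $\theta,H,L,K$, define

$$\tau(x)=\frac1H\sum_{j=1}^ky_j,\qquad \ell(x)=\tau(x)+\frac{\theta z}{L},\qquad\beta^*=(L,0),$$

$$g(x)=K^3w(\ell(x))+K^2w(\|y\|_\infty)+Kw(z)+\text{const}.\tag{2}$$

As $K\to\infty$, the noise becomes uniform on the polytope

$$\Pi=\{|\ell|\le1,\ \|y\|_\infty\le1,\ |z|\le1\},$$

and for $L>1$ the two components become disjoint.

*Proof sketch.* The E-step consults the slab $|\ell|\le1$ first, the cube second, and $z$ last. For $\beta=(a,b)$, let

$$\kappa(b)=1-\prod_{j}(1-|b_j|)_+\ \ge\ 1-e^{-\|b\|_1}\ \ge\ \tfrac12\min(1,\|b\|_1).\tag{3}$$

This is the fraction of the cube that leaves the cube when shifted by $b$ or by $-b$. Unless the slab has already decided, such points receive an essentially random label. The slab decides mostly points where $\tau$ is large, so $\tau$ is negative on average over the mislabeled points. This gives $\tau(M(\beta))\ge c\theta^2\kappa(b)$. The next iterate thus has $\|b^+\|_1\ge cH\theta^2\kappa(b)$, and for large $H$ the fraction $\kappa$ grows geometrically until it is close to one. The full proof is in Appendix A.

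### 4.2 Growing Dimension

The density in Theorem 4.1 depends on $\delta$. At large SNR this is unavoidable.

**Theorem 4.2 (Local Convergence).** *For every $f\in\mathcal S_d$, the map $M$ fixes $\beta^*$ and is differentiable there. Its Jacobian $J$ satisfies*

$$\operatorname{spr}(J)\le e\,(4d+1)(1+\sqrt2\,\eta)\,e^{-\sqrt2\,\eta}.$$

*In particular, if $d\ge3$ and $\eta\ge(\log d+\log\log d+C)/\sqrt2$, then LS-EM converges geometrically to $\beta^*$ from some neighborhood of $\beta^*$.*

The overlap of the components is exponentially small in $\eta$ in every dimension, so the factor $d$ may look like an artifact. The next theorem shows that a polynomial factor is necessary.

**Theorem 4.3 (Failure from Almost Every Point).** *For all large $d$ there are a real-analytic $f\in\mathcal S_d$ and a parameter $\beta^*$ with*

$$\eta\ge\frac{\log d-2\log\log d-C}{2\sqrt2}$$

*such that $\operatorname{spr}(J)>1$, and the initial points from which LS-EM converges to $\beta^*$ or $-\beta^*$ form a set of Lebesgue measure zero.*

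The two thresholds differ asymptotically by a factor of two. Both theorems are proved in Appendix B.

## 5 Finite Sample Analysis

With finitely many samples, sampling error is enough to start the feedback loop. In the next theorem, all iterations use the same $n$ samples.

**Theorem 5.1 (Collapse from the True Parameter).** *Let $\gamma,d,\eta$ be as in Theorem 4.1. For every $n$ there are $f\in\mathcal S_d$ and $\beta^*$ of norm $\eta$ such that the following holds with probability tending to one as $n\to\infty$. The iterates $\beta^{t+1}=M_n(\beta^t)$ started at $\beta^0=\beta^*$ satisfy*

$$|m(\beta^t)|\le\gamma\quad\text{and}\quad\|\beta^t\|_2\le\gamma\|\beta^*\|_2\qquad\text{for all }t\ge C\log n.$$

Thus LS-EM is not uniformly consistent on $\mathcal S_d$, although the moment estimator of Section 2.1 is. The proof is in Appendix C.

## 6 Conclusion

Over all symmetric log-concave densities, LS-EM retains only a qualitative local guarantee, and that guarantee requires an SNR of order $\log d$. We have not determined the leading constant of this threshold, or where the iterates go in Theorem 4.3. The dimension $d_0(\gamma)$ from our proof is large, and the smallest dimension in which a warm start can collapse is open. Our examples have very steep log-densities, so it is also natural to ask what holds under a bound on the Fisher information.

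# Appendix

## A Analysis for Fixed Dimension

We use the density (2) with $\theta=\gamma/8$ and $L\ge100$, and set $\varepsilon=\theta^2/100$. We fix $H\ge2000/\theta^3$ and then $k$, both large enough for Lemma A.1.

Under $\mathbb P_\Pi$ and $\mathbb E_\Pi$, the noise $\xi=(z,y)$ is uniform on $\Pi$. We write $u=\ell(\xi)$, so that $\ell(\beta^*+\xi)=\theta+u$. Let

$$V_b=\operatorname{sign}\big(w(\|y+b\|_\infty)-w(\|y-b\|_\infty)\big),$$

with $\operatorname{sign}0=0$. For $\beta=(a,b)$ with $\ell(\beta)>0$ and for $\rho\in[-1,1]$, the *limiting E-step* is

$$T^\circ=\begin{cases}\operatorname{sign}(\theta+u)&\text{if }|\theta+u|>1-\ell(\beta),\\ V_b&\text{if }|\theta+u|\le1-\ell(\beta)\text{ and }V_b\ne0,\\ \rho&\text{otherwise.}\end{cases}$$

### A.1 Proof of Theorem 4.1

**Setting the SNR.** By dominated convergence, as $K\to\infty$ the density $f$ tends to the uniform density on $\Pi$ in $L^1((1+\|x\|_2^2)\,dx)$. The convergence is uniform for $L$ in compact sets.

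Let $\eta_0$ exceed $100$, $4/\gamma$, and the limiting SNR at $L=100$. For large $K$ we have $\operatorname{Var}z\le1$, so $\|\beta^*\|_\Sigma\ge L/\sqrt{\operatorname{Var}z}\ge L$. By continuity, for each large $K$ some $L\in[100,\eta]$ gives SNR exactly $\eta$, and we use that $L$. All estimates below are uniform over this range.

Take $\mathcal P=\{\ell=0\}$. Its distance from $\beta^*$ in $\|\cdot\|_\Sigma$ is $\theta/\sqrt{\operatorname{Var}u}\ge\theta$.

**The initial point.** For large $K$, the covariance $\Sigma$ stays in a compact set of positive definite matrices depending only on $\gamma,d,\eta$. By oddness we may assume $\ell(\beta^0)>0$. The hypotheses and (3) then place $\beta^0$ in the compact set

$$\mathcal C=\{\beta=(a,b):\ \|\beta\|_2\le R,\ \ell(\beta)\ge p_0,\ \kappa(b)\ge\kappa_0\},$$

where $1/R$, $p_0$ and $\kappa_0$ equal $c_{\gamma,d,\eta}\,\delta$. Decreasing this constant, we may assume $R\ge\eta+\sqrt d+1$, $p_0\le\theta^2/4$ and $\kappa_0\le1/2$.

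**One step.** Let $\beta\in\mathcal C$ and $\beta^+=(a^+,b^+)=M(\beta)$, and abbreviate $T=T_\beta(\beta^*+\xi)$. Since $\tau(\beta^*)=0$ and $\mathbb E\tau(\xi)=0$,

$$\ell(\beta^+)=\mathbb E[(\theta+u)T],\qquad\tau(\beta^+)=\mathbb E[-\tau(\xi)(1-T)].$$

By Lemma A.2, replacing $\mathbb E$ by $\mathbb E_\Pi$ and $T$ by $T^\circ$ changes these quantities, and $m(\beta)$, by $o(1)$ as $K\to\infty$, uniformly on $\mathcal C$. Lemma A.3 therefore gives, for large $K$,

$$\ell(\beta^+)\ge\frac{\theta^2}4,\qquad\tau(\beta^+)\ge\frac{\theta^2\kappa(b)}{500},\qquad|m(\beta)|\le3\theta+1-\kappa(b).\tag{4}$$

**Iteration.** Put $A=H\theta^2/500\ge4/\theta$. Then $\|b^+\|_1\ge H\tau(\beta^+)\ge A\kappa(b)$, so (3) gives

$$\kappa(b^+)\ge\frac{A\kappa(b)}{1+A\kappa(b)}\ge\min\{2\kappa(b),\,1-\theta\}.\tag{5}$$

The last inequality follows by treating $\kappa(b)\le1/4$ and $\kappa(b)>1/4$ separately. Also $\|\beta^+\|_2\le L+\mathbb E\|\xi\|_2\le R$, so $\mathcal C$ is invariant.

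After $\lceil\log_2(1/\kappa_0)\rceil$ steps we have $\kappa\ge1-\theta$ permanently, and hence $|m(\beta^t)|\le4\theta=\gamma/2$. By (1), $\|\beta^{t+1}\|_\Sigma\le\gamma\eta/2+1\le\gamma\eta$. ∎

### A.2 Supporting Lemmas for Theorem 4.1

Write $\langle\phi\rangle=\frac12\int_{-1}^1\phi(u)\,du$. The first lemma says that $u$ is nearly uniform and nearly independent of $V_b$. It matters that the second error is proportional to $\kappa(b)$.

**Lemma A.1 (Decoupling).** *Let $H$ be sufficiently large, and then let $k$ be sufficiently large. For all $L\ge100$, $b\in\mathbb R^k$, $v=\pm1$, and all $\phi:[-1,1]\to\mathbb R$ whose supremum norm plus total variation is at most $10$,*

$$|\mathbb E_\Pi\phi(u)-\langle\phi\rangle|\le\varepsilon,\qquad\Big|\mathbb E_\Pi[\phi(u)\mathbf 1_{V_b=v}]-\frac{\kappa(b)}2\langle\phi\rangle\Big|\le\varepsilon\kappa(b).$$

*Proof.* By integration by parts, it suffices to treat indicators of intervals $I\subset[-1,1]$, with $\varepsilon/10$ in place of $\varepsilon$. Let $(z,y)$ be uniform on $[-1,1]^{k+1}$ under $\mathbb P$. Then $\mathbb P_\Pi$ is $\mathbb P$ conditioned on $|u|\le1$. Write $y_j=s_jR_j$, with independent signs $s_j$ and magnitudes $R_j$.

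We have $\max(\|y+b\|_\infty,\|y-b\|_\infty)=\max_j(R_j+|b_j|)$. Almost surely the maximum is attained at a unique index $j^*$. The event $\mathcal E$ that it exceeds one depends only on the magnitudes and has probability $\kappa(b)$. On $\mathcal E$ we have $b_{j^*}\ne0$ and $V_b=s_{j^*}\operatorname{sign}b_{j^*}$. Off $\mathcal E$ we have $V_b=0$.

Let $\mathcal G=\{|\sum_jR_j^2-k/3|\le k^{2/3}\}$. Condition on $z$, on magnitudes in $\mathcal G$, and on $s_{j^*}$. Then $Hu$ equals $\sum_{j\ne j^*}s_jR_j$ plus a constant of size at most $H+1$. The sum has variance $(1+o(1))k/3$ and summands bounded by one. By the Berry–Esseen theorem, the conditional probability of $u\in I$ is

$$\nu\,\big(|I|/2+O(1/H)+o(1)\big),\qquad\text{where }\nu=\frac{2H}{\sqrt{2\pi k/3}}.$$

Here $o(1)$ refers to $k\to\infty$ with $H$ fixed, and is uniform in everything else.

Hoeffding's inequality gives $\mathbb P(\mathcal G^c\mid R_j)\le2e^{-k^{1/3}}=o(\nu)$ for each $j$. By a union bound and (3),

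$$\mathbb P(\mathcal E\cap\mathcal G^c)\le\min(1,\|b\|_1)\,o(\nu)\le2\kappa(b)\,o(\nu).$$

Averaging over the conditioning yields

$$\mathbb P(u\in I)=\nu\Big(\frac{|I|}2+O(1/H)+o(1)\Big),\qquad\mathbb P(u\in I,V_b=v)=\frac{\kappa(b)\nu}2\Big(\frac{|I|}2+O(1/H)+o(1)\Big).$$

Divide by $\mathbb P(|u|\le1)=\nu(1+O(1/H)+o(1))$. ∎

**Lemma A.2 (Limiting E-step).** *With $\rho=\tanh(Ka)$, we have $\mathbb E_\Pi|T_\beta(\beta^*+\xi)-T^\circ|\to0$ as $K\to\infty$, uniformly on compact sets of pairs $(L,\beta)$ with $L\ge100$ and $\ell(\beta)>0$.*

*Proof.* It suffices to consider sequences $K\to\infty$ along which $L$, $\beta$ and $\rho$ converge. For almost every $\xi\in[-1,1]^{k+1}$, the limiting parameters fall into one of three cases.

1. We have $|\theta+u|+\ell(\beta)>1$ and $\theta+u\ne0$. The $K^3$ term dominates, so $T_\beta\to\operatorname{sign}(\theta+u)$.
2. We have $|\theta+u|+\ell(\beta)<1$ and $V_b\ne0$. The $K^3$ term eventually vanishes and the $K^2$ term dominates, so $T_\beta\to V_b$.
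3. We have $|\theta+u|+\ell(\beta)<1$ and $\max_j(|y_j|+|b_j|)<1$. Eventually only the last term of (2) contributes. If $|a|\le1$, then $T_\beta=\tanh(Ka)$ exactly. Otherwise both $T_\beta$ and $\tanh(Ka)$ are within $1-\tanh K$ of $\operatorname{sign}a$.

In each case $T^\circ$ has the same limit. The volume of $\Pi$ is bounded below, so dominated convergence applies. ∎

**Lemma A.3 (Error Amplification).** *Let $\ell(\beta)>0$, $\rho\in[-1,1]$, $\kappa=\kappa(b)$ and $q^\circ=\mathbb E_\Pi(1-T^\circ)$. Then:*

1. $\mathbb E_\Pi[(\theta+u)T^\circ]\ge\theta^2/3$;
2. $|\mathbb E_\Pi T^\circ|\le2\theta+1-\kappa$;
3. $\mathbb E_\Pi[-\tau(\xi)(1-T^\circ)]\ge\theta q^\circ/25$ *and* $q^\circ\ge\theta\kappa/10$.

*Proof.* Let $r=(1-\ell(\beta))_+<1$. Partition $[-1,1]$ into

$$I_+=\{\theta+u>r\},\qquad I_-=\{\theta+u<-r\},\qquad I_0=\{|\theta+u|\le r\}.$$

Then $T^\circ=\pm1$ on $I_\pm$. On $I_0$, almost surely $1-T^\circ=1-\rho+\sum_{v=\pm1}(\rho-v)\mathbf 1_{V_b=v}$.

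Put $\lambda=1-\rho(1-\kappa)$. Then $\kappa\le\lambda\le2$ and $1-\rho=\lambda-\rho\kappa\le2\lambda$. For $\phi\in\{1,u,\theta+u\}$, Lemma A.1 gives

$$\big|\mathbb E_\Pi[\phi\mathbf 1_{I_0}(1-T^\circ)]-\lambda\langle\phi\mathbf 1_{I_0}\rangle\big|\le(1-\rho)\varepsilon+2\kappa\varepsilon\le4\varepsilon\lambda.\tag{6}$$

Applying Lemma A.1 also to $\phi\,(1-2\cdot\mathbf 1_{I_-})$, we obtain

$$\big|\mathbb E_\Pi[\phi T^\circ]-\langle\phi(\mathbf 1_{I_+}-\mathbf 1_{I_-})\rangle-\rho(1-\kappa)\langle\phi\mathbf 1_{I_0}\rangle\big|\le9\varepsilon.\tag{7}$$

*Part 1.* Take $\phi=\theta+u$. Since $I_+$ contains $\{\theta+u>1\}$, the first average in (7) is at least $(2\theta+\theta^2)/4$. The second lies in $[0,(2\theta-\theta^2)/4]$. The expectation is thus at least $\theta^2/2-9\varepsilon\ge\theta^2/3$.

*Part 2.* Take $\phi=1$. The first average in (7) equals $\frac12(1+\theta-r)-\frac12(1-\theta-r)_+$, which lies in $[0,\theta]$. The claim follows from $9\varepsilon\le\theta$.

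*Part 3.* Let $\alpha=\mathbb P_\Pi(u\in I_-)$ and $\Delta=\mathbb E_\Pi[-u(1-T^\circ)]$. Since $u<-\theta$ on $I_-$, (6) gives

$$q^\circ\le2(\alpha+\lambda),\qquad\Delta\ge2\theta\alpha+\lambda\big(\langle-u\mathbf 1_{I_0}\rangle-4\varepsilon\big).$$

The average $\langle-u\mathbf 1_{I_0}\rangle$ equals $\theta r$ if $r\le1-\theta$, and $(1-(r-\theta)^2)/4$ otherwise.

- If $r\ge1/2$, this average is at least $\theta/4$, so $\Delta\ge2\theta\alpha+\theta\lambda/5$.
- If $r<1/2$, the average is nonnegative and $\alpha\ge3/16-\varepsilon\ge1/6$. Hence $\lambda\le12\alpha$ and $\Delta\ge(2\theta-48\varepsilon)\alpha\ge3\theta\alpha/2$.

In both cases $\Delta\ge\theta(\alpha+\lambda)/10$. Since $|u|\le1$, it follows that $q^\circ\ge\Delta\ge\theta\kappa/10$. Finally, $|\tau(\xi)-u|\le\theta/100$, so

$$\mathbb E_\Pi[-\tau(\xi)(1-T^\circ)]\ge\Delta-\frac{\theta q^\circ}{100}\ge\frac{\theta q^\circ}{20}-\frac{\theta q^\circ}{100}=\frac{\theta q^\circ}{25}.\qquad∎$$

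## B Analysis for Growing Dimension

Write $f_+=f(\cdot-\beta^*)$, $f_-=f(\cdot+\beta^*)$ and $h=f_+f_-/(f_++f_-)$. By Lemma B.1,

$$J=\int x\,h(x)\,\big(\nabla g(x-\beta^*)+\nabla g(x+\beta^*)\big)^\top dx.\tag{8}$$

### B.1 Proof of Theorem 4.2

Let $\varphi(x)=\frac12g(x-\beta^*)+\frac12g(x+\beta^*)-g(\beta^*)$. This function is even, convex and nonnegative, with $\varphi(0)=0$. Let $B=\int\sqrt{f_+f_-}$, and let $\mu$ have density $\sqrt{f_+f_-}/B\propto e^{-\varphi}$.

**An adapted norm.** Let $\|\cdot\|$ be the norm with unit ball $\{\varphi\le d\}$. Convexity gives $\|x\|\le1+\varphi(x)/d$. For $\|v\|\le1$, the inequalities

$$d\ge\varphi(\pm v)\ge\varphi(x)+\nabla\varphi(x)\cdot(\pm v-x)$$

give $|v\cdot\nabla\varphi|\le d+x\cdot\nabla\varphi$. Integration by parts yields

$$\mathbb E_\mu[x\cdot\nabla\varphi]=d,\qquad\mathbb E_\mu[\varphi\;x\cdot\nabla\varphi]=d\,\mathbb E_\mu\varphi+d.$$

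Also $\mathbb E_\mu\varphi\le d$, because $\varphi\le x\cdot\nabla\varphi$. Since $2h\le\sqrt{f_+f_-}$, formula (8) implies

$$\|Jv\|\le B\,\mathbb E_\mu\big[(1+\varphi/d)(d+x\cdot\nabla\varphi)\big]\le(4d+1)B.$$

Hence $\operatorname{spr}(J)\le(4d+1)B$.

**The overlap.** Let $Y=\xi\cdot\beta^*/\eta$. (For $\eta=0$ the bound follows from $B=1$.) If a nonnegative random variable $W$ has a log-concave density, then $(\mathbb EW^p/\Gamma(p+1))^{1/p}$ is nonincreasing in $p>0$ [3]. Applied to $|Y|$, this gives $\mathbb EY^{2j}\le(2j)!\,2^{-j}$. For $0\le t<\sqrt2$, Cauchy–Schwarz and the symmetry of $Y$ give

$$B\le\Big(\int f_+e^{-tx\cdot\beta^*/\eta}\Big)^{1/2}\Big(\int f_-e^{tx\cdot\beta^*/\eta}\Big)^{1/2}=e^{-t\eta}\,\mathbb Ee^{tY}\le\frac{e^{-t\eta}}{1-t^2/2}.$$

Take $t=\sqrt2(1-s)$ with $s=1/(1+\sqrt2\eta)$. Then $1-t^2/2\ge s$, and $B\le e(1+\sqrt2\eta)e^{-\sqrt2\eta}$.

Finally, if $\operatorname{spr}(J)<1$, then $J$ is a strict contraction in some norm. Differentiability at $\beta^*$ then gives local geometric convergence. ∎

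### B.2 Proof of Theorem 4.3

We use a variant of (2). Let $k=d-1$, $L\ge2$, $S=\sum_jy_j$ and $\ell(x)=S/\sqrt k+z/(2L)$. For a small scalar $b>0$, set

$$g(x)=|z|+Kw(\ell(x))+K\sum_{j=1}^kw(y_j)+\log Z_K,\qquad\beta^*=(L,b,\dots,b).$$

As $K\to\infty$, the normalizing constant $Z_K$ tends to some $Z\in(0,2^{k+1}]$.

By Prékopa's theorem, the marginal density of $z$ is $e^{-|z|}$ times an even log-concave function, which is nonincreasing in $|z|$. Hence $\operatorname{Var}z\le2$, and the SNR is at least $L/\sqrt2$.

**Step 1: Reduction to a trace.** The matrix $J$ commutes with permutations of $y$. It therefore preserves the plane spanned by $(1,0,\dots,0)$ and $(0,1,\dots,1)$. We show that its trace on this plane exceeds $2$, which implies $\operatorname{spr}(J)>1$.

The first two terms of $g$ have the form $\psi(v\cdot x)$, with $\psi$ even and convex and $v$ in the plane. By (8), each contributes

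$$\int h\,(v\cdot x)\big[\psi'(v\cdot x-v\cdot\beta^*)+\psi'(v\cdot x+v\cdot\beta^*)\big]dx$$

to the trace. This is nonnegative, because the bracket is odd and nondecreasing in $v\cdot x$. By permutation symmetry and the symmetry $x\mapsto-x$, the remaining terms contribute

$$\Lambda=2K\int h\,S\,w'(y_1+b)\,dx.$$

**Step 2: The limit $K\to\infty$.** The integrand vanishes unless $|y_1+b|>1$. On $y_1<-1-b$ we have $w(y_1-b)>2b$, so the bound $h\le f_+$ shows that this region contributes $o(1)$.

On $y_1>1-b$, substitute $y_1=1-b+s/K$. For $K\ge1$,

$$Z_Kh\le Z_Kf_-\le e^{-s}e^{-|z+L|}\prod_{j\ge2}e^{-w(y_j+b)},$$

so dominated convergence applies. Let $A_\pm=e^{-|z\mp L|}$ and

$$\Omega_b=\{y_1=1-b,\ \ |y_j|\le1-b\text{ for }j\ge2,\ \ |\ell(x)|\le1-\ell(\beta^*)\}.$$

Almost everywhere, $Z_Kh$ tends to $A_+A_-e^{-s}/(A_++A_-e^{-s})$ over $\Omega_b$, and to zero elsewhere. Integrating over $s>0$ gives

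$$\Lambda\to\frac2Z\int_{\Omega_b}S\,\omega(z),\qquad\text{where }\omega(z)=A_+\log(1+A_-/A_+).$$

As $b\downarrow0$, this limit tends to

$$\Lambda_0=\frac{2^k\sqrt k}{Z}\int\omega(z)\,\mathbb E\big[N\mathbf 1\{|N+z/(2L)|\le1/2\}\big]\,dz.$$

Here $N=(1+Y_2+\dots+Y_k)/\sqrt k$, and the $Y_j$ are independent and uniform on $[-1,1]$.

**Step 3: The weight $\omega$ favors negative $z$.** For $|z|\le L$ we have $\omega(z)=e^{-L}\omega_0(z)$, where $\omega_0(z)=e^z\log(1+e^{-2z})$. For $\pm z>L$ we have $\omega(z)=e^{-(|z|-L)}\omega(\pm L)$. Since $\omega_0$ is bounded and integrable on $\mathbb R$,

$$\int\omega(z)(1+|z|/L)\,dz\le Ce^{-L}.\tag{9}$$

Next, $\omega_0(-z)>\omega_0(z)$ for $z>0$. With $t=e^{2z}$, this says that $\log(1+t)-t\log(1+1/t)>0$ for $t>1$. The left side vanishes at $t=1$, and its derivative is

$$\frac2{1+t}-\log\Big(1+\frac1t\Big)>\frac2{1+t}-\frac1t\ge0.$$

It follows that $\omega(-z)>\omega(z)$ for every $z>0$.

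**Step 4: Evaluation.** Let $\chi$ be the density of $\mathcal N(0,1/3)$. By the Berry–Esseen theorem and integration by parts, the expectation in $\Lambda_0$ equals

$$-G\Big(\frac z{2L}\Big)+O\Big(\frac{1+|z|/L}{\sqrt k}\Big),\qquad\text{where }G(s)=\frac{\chi(s-\frac12)-\chi(s+\frac12)}3.$$

The function $G$ is odd and positive on $(0,\infty)$, and $G(s)\ge cs$ on $[0,1/2]$. Keeping only $z\in[1,2]$, we find

$$-\int\omega(z)\,G\Big(\frac z{2L}\Big)dz=\int_0^\infty\big(\omega(-z)-\omega(z)\big)\,G\Big(\frac z{2L}\Big)dz\ge\frac{ce^{-L}}L.$$

Together with (9), this gives

$$\Lambda_0\ge\frac{2^k}Z\,e^{-L}\Big(\frac{c\sqrt k}L-C\Big).$$

Since $2^k/Z\ge1/2$, we have $\Lambda_0>2$ whenever $k\ge CL^2e^{2L}$. For large $d$, this permits $L=\frac12\log d-\log\log d-C$. Choosing $b$ small and then $K$ large gives $\operatorname{spr}(J)>1$ at the required SNR.

**Step 5: Smoothing.** Convolve $g$ with a Gaussian of small variance and renormalize. The result is even and convex. Because $g$ is Lipschitz, the convolutions converge to $g$ uniformly, and their gradients converge boundedly almost everywhere. By dominated convergence, $J$ and $\Sigma$ converge as well, and $J$ is continuous in $\beta^*$. Hence $\operatorname{spr}(J)>1$ and the SNR bound, with a larger $C$, hold for the smoothed density on an open set of parameters $\beta^*$.

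The smoothed $g$ is entire, with bounded gradient on $\{\|\operatorname{Im}x\|_2\le1\}$. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}|\le\pi/4$, the map $M$ is real-analytic on $\mathbb R^d$. Moreover,

$$DM(0)=\mathbb E\big[(\beta^*+\xi)\nabla g(\beta^*+\xi)^\top\big]$$

is analytic in $\beta^*$ and equals $I_d$ at $\beta^*=0$. It is therefore invertible for almost every $\beta^*$. Choose such a $\beta^*$ in our open set. Lemma B.2 and the oddness of $M$ complete the proof. ∎

### B.3 Supporting Lemmas for Theorems 4.2 and 4.3

**Lemma B.1 (Jacobian).** *Let $f=e^{-g}$ be a density with $g$ finite, even and convex. Then $M(\beta^*)=\beta^*$, and $M$ is differentiable at $\beta^*$ with Jacobian (8).*

*Proof.* Let $p_\beta=\frac12f(\cdot-\beta)+\frac12f(\cdot+\beta)$. Since $T_\beta p_\beta=\frac12f(\cdot-\beta)-\frac12f(\cdot+\beta)$, we have $\int xT_\beta p_\beta=\beta$. This is the self-consistency identity used in [5, 10]. It gives

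$$M(\beta)=\beta-\int xT_\beta\,(p_\beta-p_{\beta^*}).$$

The density $f$ is locally Lipschitz, decays exponentially, and is unimodal on every line. Integrating along coordinate lines shows that $\int_{\|x\|_2>r}\|\nabla f\|_2$ is finite and decays exponentially in $r$. Thus $\beta\mapsto p_\beta$ is differentiable into $L^1((1+\|x\|_2)\,dx)$. As $\beta\to\beta^*$ we have $T_\beta\to T_{\beta^*}$ boundedly, so $M$ is differentiable at $\beta^*$, with

$$J=I_d+\frac12\int xT_{\beta^*}(\nabla f_+-\nabla f_-)^\top.$$

Substituting $I_d=-\frac12\int x(\nabla f_++\nabla f_-)^\top$ and $\frac12(1\mp T_{\beta^*})f_\pm=h$ gives (8). ∎

The next lemma is the standard stable manifold argument, used for related purposes in [8, 9]. We include a proof because our map need not be invertible.

**Lemma B.2 (Null Basin).** *Let $M:\mathbb R^d\to\mathbb R^d$ be real-analytic with $\det DM\not\equiv0$. If $\beta^*$ is a fixed point whose Jacobian $J$ has $\operatorname{spr}(J)>1$, then the points whose orbits converge to $\beta^*$ form a null set.*

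*Proof.* Split $\mathbb R^d=E_1\oplus E_2$ according to whether the eigenvalues of $J$ have modulus greater than one or not. Choose $\epsilon>0$ and norms such that $\|Jv\|\ge(1+3\epsilon)\|v\|$ on $E_1$ and $\|Jv\|\le(1+\epsilon)\|v\|$ on $E_2$. In the maximum of these norms, $M-J$ is $\epsilon$-Lipschitz on a small closed ball $U$ around $\beta^*$.

Suppose two points of $U$ differ by $(v_1,v_2)$ with $\|v_1\|\ge\|v_2\|$. Then their images differ by $(v_1',v_2')$ with $\|v_1'\|\ge(1+2\epsilon)\|v_1\|\ge\|v_2'\|$. Hence the closed set $W$ of points whose orbits stay in $U$ meets each translate of $E_1$ at most once. By Fubini's theorem, $W$ is null.

By analyticity, $M$ is a local diffeomorphism outside a null set, so preimages of null sets are null. Every orbit converging to $\beta^*$ starts in $\bigcup_tM^{-t}(W)$. ∎

## C Finite Sample Analysis

### C.1 Proof of Theorem 5.1

We keep the parameters of Appendix A. Constants in this proof may depend on $\gamma,d,\eta$. Let

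$$\mathcal C'=\{\beta:\ \|\beta\|_2\le\eta+\sqrt d,\ \ell(\beta)\ge\theta^2/4\}.$$

Given $n$, choose $K$ so large that $\mathbb P(\xi\notin\Pi)\le n^{-2}$, that $1-\tanh K\le1/(2n)$, and that the error in Lemma A.2 is at most $1/n$ on $\mathcal C'$.

With probability at least $1-1/n$, all $\xi^i$ lie in $\Pi$, and we condition on this event. Since $f$ is constant on $\Pi$, the $\xi^i$ are then independent and uniform on $\Pi$. Write $\mathbb E_n$ for their empirical average, and $\bar\tau=\mathbb E_n\tau(\xi)$. With probability tending to one:

- $n^{-2/3}\le|\bar\tau|\le n^{-1/3}$ and $|\mathbb E_nu|\le n^{-1/3}$, by the Berry–Esseen theorem;
- $\mathbb E_n\xi\xi^\top\preceq4\Sigma$, by the law of large numbers;
- the conclusion of Lemma C.1 holds.

We work on these events and take $n$ large.

**The first step.** For $\xi\in\Pi$ we have $g(\xi+2\beta^*)-g(\xi)\ge2K$, so $T_{\beta^*}(\beta^*+\xi)\ge\tanh K$. Thus $|\tau(\beta^1)-\bar\tau|\le1/n$ and $\ell(\beta^1)=\theta+o(1)$. Every value of $M_n$ has Euclidean norm at most $L+\sqrt d$, so $\beta^1\in\mathcal C'$. By (3) and $\|b^1\|_1\ge H|\tau(\beta^1)|$,

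$$\kappa(b^1)\ge\kappa_0:=H|\bar\tau|/4.$$

**Later steps.** Let $\beta\in\mathcal C'$ with $\kappa(b)\ge\kappa_0$. Put $\beta^+=M_n(\beta)$ and $T=T_\beta(\beta^*+\xi)$. By Lemmas A.2, A.3 and C.1, and the arithmetic-geometric mean inequality,

$$\tau(\beta^+)=\bar\tau+\mathbb E_n[-\tau(\xi)(1-T)]\ge\frac{\theta q^\circ}{25}-\frac{\theta q^\circ}{100}-|\bar\tau|-\frac{C\log n}n\ge\frac{3\theta^2\kappa(b)}{1000}-2|\bar\tau|.$$

Since $H\ge8000/\theta^2$, we have $2|\bar\tau|=8\kappa_0/H\le\theta^2\kappa(b)/1000$. This proves the second inequality of (4). The same lemmas give the other two inequalities of (4), and also $|\mathbb E_nT|\le3\theta+1-\kappa(b)$.

Consequently (5) holds, and the set $\mathcal C'\cap\{\kappa\ge\kappa_0\}$ is invariant under $M_n$. After at most $\log_2n$ steps, $\kappa\ge1-\theta$ holds permanently. From then on $|m(\beta^t)|\le\gamma/2$, and

$$\|\beta^{t+1}\|_\Sigma\le|\mathbb E_nT|\,\eta+\|\mathbb E_n[\xi T]\|_\Sigma\le\gamma\eta/2+2\le\gamma\eta.\qquad∎$$

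### C.2 Supporting Lemma for Theorem 5.1

**Lemma C.1 (Relative Deviations).** *Let $n\ge2$, and let $\xi^1,\dots,\xi^n$ be independent and uniform on $\Pi$. Write $T=T_\beta(\beta^*+\xi)$ and $q_\beta=\mathbb E_\Pi(1-T)$. With probability at least $1-1/n$, for all $\beta$ and all $\phi\in\{1,u,\tau(\xi)\}$,*

$$\big|(\mathbb E_n-\mathbb E_\Pi)[\phi(1-T)]\big|\le C_d\Big(\sqrt{\frac{q_\beta\log n}n}+\frac{\log n}n\Big),$$

*where $C_d$ does not depend on $K$.*

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. It implies that, for a class of sets of VC dimension $D$, with probability at least $1-1/n$ every set $A$ in the class satisfies

$$|\mathbb P_n(A)-\mathbb P(A)|\le C_D\Big(\sqrt{\frac{\mathbb P(A)\log n}n}+\frac{\log n}n\Big).$$

The function (2) is piecewise affine, with a number of pieces bounded in terms of $d$. Each set $\{\pm\phi>s,\ 1-T>s'\}$ is therefore a Boolean combination of boundedly many half-spaces. These sets form a class whose VC dimension is bounded in terms of $d$ alone.

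On $\Pi$ we have $|\phi|\le2$. So $(\pm\phi)_+(1-T)$ is the integral of the indicator of this set over $(s,s')\in[0,2]^2$. Integrating the deviation inequality and using

$$\int_0^2\sqrt{\mathbb P_\Pi(1-T>s')}\,ds'\le\sqrt{2q_\beta}$$

proves the lemma. ∎
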